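\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb P}

\title{\normalfont A Short Proof of Simultaneous Pointwise Majorization\\
for Mixed-Tail Processes via Product Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaining with several metrics is usually carried out by approximating the
index set in each metric and then intersecting the resulting partitions.
This is how \citet{hu2026} proved their simultaneous pointwise majorization
theorem for Banach-valued processes satisfying
\[
\PP\Big\{\|Z_t-Z_s\|>\sum_{j=1}^m u^{1/\alpha_j}d_j(s,t)\Big\}\le 2e^{-u}.
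\]
We give a short, self-contained proof of that theorem, for every $m\ge1$
and all orders $\alpha_j>0$, which uses no partitions and no reduction to
finite index sets. To each index we attach the Cartesian product of $m$
balls. A greedy packing of these products gives one net that serves all
the metrics, and a union bound and a geometric series finish the argument.
The constant is explicit. For a common order $\alpha$ it grows as
$m^{1/\alpha}$, and an example shows that this rate is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Statistical procedures often evaluate a stochastic process at an index
chosen from the data. Their analysis calls for an inequality that holds at
all indices on one event, preferably with a threshold adapted to each
index. Majorizing measures and generic chaining
\citep{fernique1975,talagrand1996,talagrand2021} are natural tools for
this purpose, since they assign a cost to every index before a supremum is
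taken.

\citet[Theorem~3.1]{hu2026} established such an inequality for processes
whose increments involve $m$ pseudo-metrics $d_j$ with tail orders
$\alpha_j>0$. Given priors $\mu_j$ and an anchor $t_0$ at which the
process vanishes, put
\begin{equation}\label{eq:phi}
v_j(t):=d_j(t,t_0),\qquad
\Phi_j(t):=\int_0^{4v_j(t)}
\Big(\log\frac1{\mu_j(B_j(t,r))}\Big)^{1/\alpha_j}dr,
\end{equation}
where $B_j(t,r)$ is the closed $d_j$-ball. Their theorem says that, on an
event of probability at least $1-\delta$,
\begin{equation}\label{eq:target}
\|Z_t\|\le C_{m,\boldsymbol\alpha}\sum_{j=1}^m
\Big[\Phi_j(t)+v_j(t)\Big(\log\frac e\delta\Big)^{1/\alpha_j}\Big]
\qquad\text{for all }t\in T.
\end{equation}

Several routes to pointwise bounds are known for a single metric. They
include the Garsia--Rodemich--Rumsey inequality and its metric versions
\citep{garsia1970,kwapien2004}, multiscale PAC--Bayes bounds
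\citep{audibert2007}, codes \citep{maurer2010,chu2023}, and peeling
\citep{xu2026}. The last paper compares these routes and observes that the
first one gives the Gaussian case of \eqref{eq:target}.

For several metrics, the difficulty is that a single chain must approach
$t$ in all of them, while each prior carries information about only one.
The only earlier proof of \eqref{eq:target} that we know is the original
one \citep[Appendix~C]{hu2026}. It transports the priors to a finite
subset of $T$ and builds an admissible sequence there for each metric. It
then merges the $m$ sequences into nested partitions, shifts the levels to
keep these admissible, and chooses a cost-minimizing representative in
each cell. Finally, it returns to $T$ through dense subsets of the
rational sublevel sets of the functionals. Partitions are also the
standard device for bounding suprema under several distances
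\citep{talagrand2001,dirksen2015}.

We replace all of these steps by one observation. Attach to $t$ the box
\[
B_1(t,r_1(t))\times\cdots\times B_m(t,r_m(t))\subseteq T^m .
\]
Its mass under a product prior is the product of the $m$ ball masses, so a
disjoint family of heavy boxes is small. On the other hand, if the boxes
of $s$ and $t$ meet, then $d_j(s,t)\le r_j(s)+r_j(t)$ for every $j$ at
once. A greedy choice of disjoint boxes therefore gives a finite net for
all the metrics, directly on $T$. What remains is the textbook chaining
argument.

The other ingredients are known. Greedy selection in order of size is the
argument of the Vitali covering lemma. Radii defined by a prescribed ball
mass are the usual way to pass from a majorizing measure to nets in one
metric; see \citet[Chapter~3]{talagrand2021}. \citet{hu2026} use both
devices, one metric at a time. The extra atom at the anchor appears in
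\citet{xu2026} and \citet{hu2026}, and starting the chain at the
confidence level follows \citet{dirksen2015}. Chaining with a distance
that changes with the level is familiar from \citet{mendelson2012} and
\citet{latala2015}. Our contribution is to carry out the packing in $T^m$,
which leaves nothing to be merged afterwards.

\paragraph{Paper Structure.}
Section~\ref{sec:main} states the theorem with explicit constants.
Section~\ref{sec:sharp} shows that their growth in $m$ is necessary, and
Section~\ref{sec:discussion} contains closing remarks.
Appendix~\ref{app:tools} quotes the one inequality needed for the example.
The whole proof of the theorem is in Appendix~\ref{app:main}, and the
example is verified in Appendix~\ref{app:sharp}.

\section{Pointwise Majorization by Product Packing}\label{sec:main}

This section fixes the hypotheses and gives the form of
\eqref{eq:target} that our argument produces.

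Consider a measurable space $(T,\mathcal A)$, a point $t_0\in T$, and an
integer $m\ge1$. For $1\le j\le m$, take an order $\alpha_j>0$, a
probability measure $\mu_j$ on $(T,\mathcal A)$, and a finite-valued
pseudo-metric $d_j$ whose balls $B_j(t,r):=\{s:d_j(s,t)\le r\}$ belong to
$\mathcal A$. Set $\rho:=\sum_jd_j$, and define $v_j$ and $\Phi_j$ by
\eqref{eq:phi}, with $\log(1/0):=\infty$.

Let $(Z_t)_{t\in T}$ be random elements of a separable Banach space. We
assume that, on an event $\Omega_0$ of probability one, $Z_{t_0}=0$ and
$t\mapsto Z_t$ is $\rho$-continuous. The mixed-tail condition is
\begin{equation}\label{eq:tail}
\PP\Big\{\|Z_t-Z_s\|>\sum_{j=1}^m u^{1/\alpha_j}d_j(s,t)\Big\}\le2e^{-u},
\qquad s,t\in T,\ u\ge0 .
\end{equation}

\begin{theorem}[Pointwise majorization with explicit constants]
\label{thm:main}
Let $K_j:=(8m)^{1/\alpha_j}/(1-2^{-1/\alpha_j})$. For each
$\delta\in(0,1)$ there is an event of probability at least $1-\delta$ on
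which every $t\in T$ satisfies
\begin{equation}\label{eq:explicit}
\|Z_t\|\le M_\delta(t):=\sum_{j=1}^m\Big[4K_j\Phi_j(t)
+v_j(t)\Big(4m+4\log\frac e\delta\Big)^{1/\alpha_j}\Big].
\end{equation}
In particular, \eqref{eq:target} holds with
$C_{m,\boldsymbol\alpha}=4\max_jK_j$.
\end{theorem}

The hypotheses of \citet{hu2026} imply ours. Thus Theorem~\ref{thm:main}
contains their Theorem~3.1, together with its two-metric and sub-Weibull
cases. They also assume that $T$ is standard Borel and $\rho$-separable,
and that the process and the metrics are jointly measurable. Our proof
uses none of these assumptions. It also shows that the upper limit
$4v_j(t)$ in \eqref{eq:phi} can be lowered to $v_j(t)$.

A small example explains why we take the product of the balls rather than
their intersection. Let $T=\{0,1\}^2$ and $d_j(s,t)=|s_j-t_j|$, and let
both priors be uniform on the diagonal. The two balls of radius $1/2$
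around $(0,1)$ each have mass $1/2$. Their intersection has mass zero,
whereas their product has mass $1/4$. Nothing is lost by using the
product, because the triangle inequality may pass through a different
point in each metric.

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.

\section{Sharp Dependence on the Number of Regimes}\label{sec:sharp}

\citet{hu2026} ask how the best constant in \eqref{eq:target} depends on
its parameters. When all orders equal a fixed $\alpha$, both their proof
and ours give a constant of order $m^{1/\alpha}$. The following result
shows that this order cannot be lowered.

\begin{proposition}\label{prop:sharp}
Let $\alpha_1=\cdots=\alpha_m=\alpha$. Any constant for which
\eqref{eq:target} is valid for all real-valued processes on finite sets
satisfying the hypotheses of Section~\ref{sec:main} obeys
\[
C_{m,\boldsymbol\alpha}\ge
\frac{m^{1/\alpha}}{8^{1+1/\alpha}(1+2^{1/\alpha})}.
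\]
\end{proposition}

The example is a bump at a random vertex of the discrete cube, with one
pseudo-metric for each coordinate. Appendix~\ref{app:sharp} has the
details.

\section{Discussion}\label{sec:discussion}

Once balls are replaced by boxes, the proof for $m$ metrics has the same
steps as the proof for one. The price is that the logarithm of the size of
each net is shared among $m$ priors. This produces the factors
$m^{1/\alpha_j}$, and Proposition~\ref{prop:sharp} shows that the price
must be paid when the orders coincide. We have not optimized the
dependence on the orders, and we do not determine the best constant when
they differ.

\appendix

\section{Mathematical Tools}\label{app:tools}

Theorem~\ref{thm:main} needs only elementary measure theory. The following
inequality is used for Proposition~\ref{prop:sharp} alone.

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
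If $X$ is binomial with parameters $m$ and $1/2$, then
$\PP\{X\le m/2-x\}\le e^{-2x^2/m}$ for all $x\ge0$.
\end{lemma}

\section{Proofs in Section \ref{sec:main}}\label{app:main}

Write $p_j:=1/\alpha_j$ and $\rho_u:=\sum_ju^{p_j}d_j$. The pseudo-metrics
$\rho_u$ are nondecreasing in $u$, and $\rho_1=\rho$. For $t\in T$ and
$u>0$, grow a ball around $t$ until it reaches the anchor or becomes
heavy:
\begin{gather*}
r_j(t,u):=\min\big\{r\ge0:\ r\ge v_j(t)\ \text{ or }\
\mu_j(B_j(t,r))\ge e^{-u/(8m)}\big\},\\
R_u(t):=\sum_{j=1}^mu^{p_j}r_j(t,u).
\end{gather*}
The minimum is attained because the mass of a closed ball is
right-continuous in its radius. The first lemma provides a net with error
about $R_u(t)$ at each $t$.

\begin{lemma}[Product packing]\label{lem:net}
For $u\ge8m$ and $\eta>0$, there is a set $S\subseteq T$ with
$|S|\le e^{u/4}$ such that every $t\in T$ has a point $s\in S$ with
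$\rho_u(s,t)\le2R_u(t)+\eta$.
\end{lemma}

\begin{proof}
On $T^m$, consider the probability measure and the boxes
\[
\nu:=\bigotimes_{j=1}^m\frac{\mu_j+\delta_{t_0}}2,\qquad
Q(t):=\prod_{j=1}^mB_j\big(t,r_j(t,u)\big),
\]
where $\delta_{t_0}$ is the unit mass at $t_0$. The $j$th factor of $Q(t)$
either contains $t_0$ or has $\mu_j$-mass at least $e^{-u/(8m)}$. Since
$u\ge8m$,
\[
\nu(Q(t))\ge2^{-m}e^{-u/8}\ge e^{-u/4}.
\]

Start with $U=T$ and $S=\varnothing$. While $U$ is nonempty, choose
$s\in U$ with $R_u(s)\le\inf_UR_u+\eta$, add it to $S$, and delete from
$U$ every $t$ whose box meets $Q(s)$, including $s$ itself. The chosen
boxes are pairwise disjoint, so $U$ is empty after at most $e^{u/4}$
steps.

Given $t\in T$, let $s$ be the point chosen at the step that deleted $t$.
Then $R_u(s)\le R_u(t)+\eta$, and there is a point
$(x_1,\dots,x_m)\in Q(s)\cap Q(t)$. Hence
\[
\rho_u(s,t)\le\sum_{j=1}^mu^{p_j}\big[d_j(s,x_j)+d_j(x_j,t)\big]
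\le R_u(s)+R_u(t)\le2R_u(t)+\eta.\qedhere
\]
\end{proof}

The second lemma sums these errors along a doubling sequence.

\begin{lemma}\label{lem:sum}
If $u_0>0$ and $u_n=2^nu_0$, then
$\sum_{n\ge1}R_{u_n}(t)\le\sum_{j=1}^mK_j\Phi_j(t)$ for every $t\in T$.
\end{lemma}

\begin{proof}
Fix $j$ and $t$, and put $L(r):=\log(1/\mu_j(B_j(t,r)))$. If
$0\le r<r_j(t,u_n)$, then $r<v_j(t)$ and $u_n<8mL(r)$. Monotone
convergence and the sum of a geometric series give
\[
\sum_{n\ge1}u_n^{p_j}r_j(t,u_n)
\le\int_0^{v_j(t)}\sum_{n\ge1:\ u_n<8mL(r)}u_n^{p_j}\,dr
\le\int_0^{v_j(t)}\frac{(8mL(r))^{p_j}}{1-2^{-p_j}}\,dr
\le K_j\Phi_j(t).
\]
Now sum over $j$.
\end{proof}

It remains to chain along the nets.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $a:=m+\log(e/\delta)$ and $u_n:=2^{n+2}a$, and fix $\varepsilon>0$.
Let $T_0:=\{t_0\}$. For $n\ge1$ we have $u_n\ge8m$, and we let $T_n$ be
the set given by Lemma~\ref{lem:net} with $u=u_n$ and
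$\eta=2^{-n}\varepsilon$. These sets are deterministic, and
$|T_n|\,|T_{n+1}|\le e^{3u_n/4}$ for all $n\ge0$.

Let $E_\varepsilon$ be the event that $\Omega_0$ occurs and
\[
\|Z_s-Z_{s'}\|\le\rho_{u_n}(s,s')
\qquad\text{for all }n\ge0,\ s\in T_n,\ s'\in T_{n+1}.
\]
Since $e^{-a}\le\delta/e^2$, condition \eqref{eq:tail} and a union bound
yield
\[
\PP(E_\varepsilon^c)\le\sum_{n\ge0}2e^{-u_n/4}
=2\sum_{n\ge0}e^{-2^na}\le\frac{2e^{-a}}{1-e^{-a}}\le\delta.
\]

Fix an outcome in $E_\varepsilon$ and any $t$ with $M_\delta(t)<\infty$;
at other indices there is nothing to prove. Let $\pi_n$ be a
$\rho_{u_n}$-nearest point to $t$ in $T_n$, so that $\pi_0=t_0$. By the
two lemmas,
\[
\sum_{n\ge1}\rho_{u_n}(t,\pi_n)
\le2\sum_{j=1}^mK_j\Phi_j(t)+\varepsilon<\infty.
\]
In particular $\rho(t,\pi_n)\le\rho_{u_n}(t,\pi_n)\to0$, so
$Z_{\pi_n}\to Z_t$ by continuity. Telescoping from $Z_{\pi_0}=0$, and then
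using the triangle inequality and $\rho_{u_n}\le\rho_{u_{n+1}}$, we get
\[
\|Z_t\|\le\sum_{n\ge0}\rho_{u_n}(\pi_n,\pi_{n+1})
\le\rho_{u_0}(t,t_0)+2\sum_{n\ge1}\rho_{u_n}(t,\pi_n)
\le M_\delta(t)+2\varepsilon.
\]

Thus \eqref{eq:explicit} holds for all $t$ on the event
$\bigcap_{N\ge1}\bigcup_{k\ge N}E_{1/k}$. This is a decreasing
intersection of events of probability at least $1-\delta$, so it too has
probability at least $1-\delta$. Finally, \eqref{eq:target} follows from
$4m+4\log(e/\delta)\le8m\log(e/\delta)$ and $(8m)^{p_j}\le K_j$.
\end{proof}

\section{Proofs in Section \ref{sec:sharp}}\label{app:sharp}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Put $p:=1/\alpha$. Take $T=\{0,1\}^m$, anchored at the origin, and
$d_j(s,t)=|s_j-t_j|$, so that $\rho$ is the Hamming distance. For $\xi$
uniform on $T$, define
\[
Y_t:=(m/8)^p\max\{m/4-\rho(t,\xi),\,0\},\qquad Z_t:=Y_t-Y_{t_0}.
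\]
We always have $|Z_t-Z_s|\le(m/8)^p\rho(s,t)$, which gives \eqref{eq:tail}
for $u\ge m/8$. For $u<m/8$, it follows from Lemma~\ref{lem:hoeffding}:
\[
\PP\{Z_t\ne Z_s\}\le\PP\{\rho(t,\xi)<m/4\}+\PP\{\rho(s,\xi)<m/4\}
\le2e^{-m/8}\le2e^{-u}.
\]
The values of $Z$ at $\xi$ and at the opposite vertex differ by
$(m/8)^pm/4$. Hence $\max_t|Z_t|\ge(m/8)^{1+p}$ for every outcome.

Let each $\mu_j$ be uniform. A $d_j$-ball has mass $1/2$ if its radius is
less than $1$, and mass $1$ otherwise. Therefore $\Phi_j\le(\log2)^p\le1$,
and also $v_j\le1$. Applying \eqref{eq:target} with $\delta=1/e$ gives
$(m/8)^{1+p}\le C_{m,\boldsymbol\alpha}\,m(1+2^p)$, as claimed.
\end{proof}

\end{document}
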